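# A direct proof of the Karush-Kuhn-Tucker rule for calm multiobjective programs with a regular preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellaassali and Jourani obtained a Karush-Kuhn-Tucker rule, in terms of Ioffe's approximate subdifferential, for multiobjective programs in arbitrary Banach spaces. They assume a regular preference, calm constraints, and mappings that are strongly compactly Lipschitzian at the solution. We prove the same theorem, under the same assumptions, directly from the definition of the subdifferential. No sum rule, chain rule or extremal principle is invoked. All the multipliers are components of one functional, obtained by smoothing a convex penalty.

**Key words.** Lagrange multipliers, preference, calmness, approximate subdifferential, exact penalization, smoothing.

## 1 Introduction

This note gives a self-contained proof of the main result of Bellaassali and Jourani [1, Theorem 3.2]. That result concerns the program

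$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\ \ g(x)\in D.$$

Here $f:X\to Z$ and $g:X\to Y$ act between Banach spaces, the sets $C$ and $D$ are closed, and values of $f$ are compared through a preference $\prec$. The theorem provides multipliers at a solution, with a nonzero multiplier for $f$, when the preference is regular, the constraints are calm, and $f$ and $g$ are strongly compactly Lipschitzian there.

Multiplier rules for mappings of this kind were studied by El Abdouni and Thibault [6] and by Glover and Craven [7]. Zhu [16] treated general preferences on finite dimensional spaces. Mordukhovich, Treiman and Zhu [13] approached preferences through an extended extremal principle. That method was streamlined by Cuong, Kruger and Thao [4], whose conditions are approximate ones, stated with Clarke normals or, in Asplund spaces, Fréchet normals. For the theorem of [1] in its full generality, the only earlier proof we know is the original one.

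That proof starts with Ekeland's principle and exact penalization. It then relies on six further results:

- the sum rule for the approximate subdifferential [8, 9];
- the upper semicontinuity of this subdifferential;
- the chain rule of Jourani and Thibault [10];
- a weak-star continuity property of scalarized subdifferentials, derived from [11];
- Loewen's theorem on locally compact cones [12];
- an estimate for normals to a calm feasible set [1, Proposition 3.1].

We keep the opening and dispense with this list. Each of the five objects in the conclusion, namely $f$, $g$, $C$, $D$ and a level set of $\prec$, receives its own variable. The variables interact only through a convex penalty. Once that penalty is smoothed, its gradient is a multiplier for all five variables at once, so no sum or composition remains to be taken apart. One short lemma produces the multiplier and another passes to the limit. Apart from basic functional analysis, the only theorem we quote is Ekeland's.

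The individual devices are known. Applying Ekeland's principle to a nearby level set is taken from [1], and penalization by distance functions is Clarke's [3]. Duplicating variables and minimizing on finite dimensional subspaces are standard in Ioffe's theory [8, 9]. The log-sum-exp approximation of a maximum is classical (see [14]), and multipliers are obtained by smoothing in finite dimensions in [2]. Lemma 2.2 rests on the same compactness idea as [10, 11], and the nontriviality argument is Loewen's idea [12]. Our contribution is the arrangement that makes the calculus unnecessary.

Section 2 fixes notation and proves the two lemmas. Section 3 states and proves the theorem.

## 2 Approximate subdifferentials and preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $B_E$ for the closed unit ball of $E$, $\mathcal F(E)$ for the family of its finite dimensional subspaces, $d(\cdot,S)$ for the distance to $S$, and $\mathrm{cl}^*$ for weak-star closure.

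Only locally Lipschitz functions will be subdifferentiated. For such a function $\varphi$ on $E$, the definitions of [8, 9] used in [1] read

$$d^-\varphi(b,h)=\liminf_{t\downarrow0}t^{-1}\big(\varphi(b+th)-\varphi(b)\big),$$

$$\partial\varphi(a)=\bigcap_{L\in\mathcal F(E)}\ \limsup_{b\to a,\ \varepsilon\downarrow0}\ \{e^*\in E^*:\ \langle e^*,h\rangle\le d^-\varphi(b,h)+\varepsilon\|h\|\ \ \forall h\in L\},$$

where $\limsup$ is the set of weak-star limits of nets. Clearly $\partial(\varphi-e^*)(a)=\partial\varphi(a)-e^*$ for $e^*\in E^*$. The normal cone to a closed set $S$ is $N(S,a)=\bigcup_{\lambda>0}\lambda\,\partial d(a,S)$ if $a\in S$, and is empty otherwise.

**Definition 2.1** *The function $\varphi$ is $(L,\varepsilon)$-stationary near $a$ if there is a point $b$ with $\|b-a\|<\varepsilon$ such that $d^-\varphi(b,h)\ge-\varepsilon\|h\|$ for all $h\in L$.*

The property becomes stronger as $L$ grows and $\varepsilon$ decreases. If it holds for all $L\in\mathcal F(E)$ and $\varepsilon>0$, then $0\in\partial\varphi(a)$, as the constant net $e^*=0$ shows.

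For $G:E\to W$ and $\varphi:E\to\mathbb R$ Lipschitz near $a$, we define the set of limiting multipliers

$$\Lambda(G,\varphi,a)=\bigcap_{L\in\mathcal F(E),\ \varepsilon>0}\mathrm{cl}^*\{w^*\in B_{W^*}:\ \varphi+w^*\circ G\text{ is }(L,\varepsilon)\text{-stationary near }a\}.$$

**Lemma 2.1** *On $E=E_1\times\dots\times E_m$, let $G(e)=\sum_jG_j(e_j)$ and $\varphi(e)=\sum_j\varphi_j(e_j)$, where $G_j:E_j\to W$ and $\varphi_j:E_j\to\mathbb R$ are Lipschitz near $a_j$. Let $\psi:W\to\mathbb R$ be convex and $1$-Lipschitz. If $a=(a_1,\dots,a_m)$ is a local minimizer of $\psi\circ G+\varphi$, then there exists*

$$w^*\in\bigcap_{j=1}^m\Lambda(G_j,\varphi_j,a_j)\quad\text{with}\quad\langle w^*,G(a)\rangle\ge\psi(G(a))-\psi(0).$$

**Proof.** Fix $L=L_1\times\dots\times L_m$ with $L_j\in\mathcal F(E_j)$. Take $\varepsilon>0$ so small that on $a+\varepsilon B_E$ the data are Lipschitz and $a$ is a minimizer. Put $A=a+\varepsilon B_L$ and $\delta=\varepsilon^2/2$.

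The function $\psi$ is the supremum of its continuous affine minorants, and their linear parts lie in $B_{W^*}$. Since $G(A)$ is compact, finitely many of them, $\beta_1,\dots,\beta_n$, satisfy $\max_i\beta_i>\psi-\delta/2$ on $G(A)$. Choose $s>0$ with $s^{-1}\log n\le\delta/2$ and set

$$\sigma(w)=\frac1s\log\Big(\frac1n\sum_{i=1}^n\exp\big(s\beta_i(w)\big)\Big).$$

This function is convex and Fréchet differentiable. Its derivative is a convex combination of the linear parts of the $\beta_i$, so it lies in $B_{W^*}$. Since $\max_i\beta_i-s^{-1}\log n\le\sigma\le\max_i\beta_i$, we have

$$\sigma\le\psi\ \text{ on }W,\qquad\sigma\ge\psi-\delta\ \text{ on }G(A).\tag{1}$$

Let $b$ minimize $\sigma\circ G+\varphi+\varepsilon\|\cdot-a\|$ on the compact set $A$. By (1),

$$(\psi\circ G+\varphi)(b)-\delta+\varepsilon\|b-a\|\le(\psi\circ G+\varphi)(a)\le(\psi\circ G+\varphi)(b).$$

Hence $\|b-a\|\le\varepsilon/2$, so $b+th\in A$ for $h\in L$ and small $t>0$. Put $w^*_{L,\varepsilon}=\sigma'(G(b))$. As $G$ is Lipschitz,

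$$\sigma(G(b+th))-\sigma(G(b))=\langle w^*_{L,\varepsilon},G(b+th)-G(b)\rangle+o(t).$$

The minimality of $b$ therefore gives $d^-(\varphi+w^*_{L,\varepsilon}\circ G)(b,h)\ge-\varepsilon\|h\|$ for all $h\in L$. Taking $h$ with a single nonzero component, we see that each $\varphi_j+w^*_{L,\varepsilon}\circ G_j$ is $(L_j,\varepsilon)$-stationary near $a_j$. Moreover, by convexity and (1),

$$\langle w^*_{L,\varepsilon},G(b)\rangle\ge\sigma(G(b))-\sigma(0)\ge\psi(G(b))-\delta-\psi(0).$$

Now let $L$ increase and $\varepsilon\downarrow0$, so that $\delta\to0$ and $G(b)\to G(a)$ in norm. The net $(w^*_{L,\varepsilon})$ lies in $B_{W^*}$, so it has a weak-star cluster point, and any such point has both required properties. $\diamondsuit$

The passage to the limit uses the following class of mappings (see [15] and [1, Definition 2.1]).

**Definition 2.2** *A mapping $G:E\to W$ is strongly compactly Lipschitzian (s.c.L.) at $a$ if there are $\alpha>0$, an upper semicontinuous set-valued mapping $R$ with norm compact values and $R(0)=\{0\}$, and a function $\rho\ge0$ with $\rho(b,h)\to0$ as $(b,h)\to(a,0)$, such that*

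$$t^{-1}\big(G(b+th)-G(b)\big)\in R(h)+\|h\|\rho(b,th)B_W$$

*whenever $\|b-a\|\le\alpha$, $\|h\|\le\alpha$ and $0<t<\alpha$.*

Such a mapping is Lipschitz near $a$. Indeed, there is $\gamma\in(0,\alpha]$ with $R(h)\subset B_W$ for $\|h\|=\gamma$, which gives the local Lipschitz constant $1+1/\gamma$. A bounded linear map $J$ is s.c.L. everywhere. If $G$ is s.c.L. at $a$, so is the pair $(G,J)$, with the compact sets $R(h)\times\{Jh\}$.

**Lemma 2.2** *Let $G:E\to W$ be s.c.L. at $a$ and let $\varphi$ be Lipschitz near $a$. Suppose that $a_k\to a$, $0\le\lambda_k\to0$ and*

$$w_k^*\in\Lambda\big(G,\ \varphi+\lambda_k\|\cdot-a_k\|,\ a_k\big).$$

*Then $0\in\partial(\varphi+w^*\circ G)(a)$ for every weak-star cluster point $w^*$ of $(w_k^*)$.*

**Proof.** Fix $L\in\mathcal F(E)$ and $\varepsilon>0$. There are a finite set $T\subset W$ and $\eta\in(0,\varepsilon)$ such that

$$t^{-1}\big(G(b+th)-G(b)\big)\in T+\varepsilon B_W\tag{2}$$

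whenever $\|b-a\|<\eta$, $0<t<\eta$ and $h$ is a unit vector of $L$. Indeed, for a single $h$, small $t$ and $b$ near $a$, the quotient lies within $\rho(b,th)$ of the compact set $\alpha^{-1}R(\alpha h)$. Finitely many $h$ suffice, because the unit sphere of $L$ is compact and the quotient is Lipschitz in $h$, uniformly in $(b,t)$.

Consider the weak-star open set

$$V=\{\tilde w^*\in W^*:\ |\langle\tilde w^*-w^*,\tau\rangle|<\varepsilon\ \ \forall\tau\in T\}.$$

Choose $k$ with $w_k^*\in V$, $\|a_k-a\|<\eta/2$ and $\lambda_k<\eta/2$. The definition of $\Lambda$, used with $(L,\eta/2)$, gives $\tilde w^*\in V\cap B_{W^*}$ and a point $b$ with $\|b-a\|<\eta$ such that

$$d^-(\varphi+\tilde w^*\circ G)(b,h)\ge-\eta/2-\lambda_k\ge-\varepsilon$$

for all unit vectors $h\in L$. On $T+\varepsilon B_W$ the functionals $\tilde w^*$ and $w^*$ differ by at most $3\varepsilon$. By (2), $\varphi+w^*\circ G$ is therefore $(L,4\varepsilon)$-stationary near $a$. Since $L$ and $\varepsilon$ are arbitrary, the lemma follows. $\diamondsuit$

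We use Ekeland's principle [5] in the following form. *If $(Q,\mu)$ is a complete metric space, $\Phi:Q\to[0,\infty)$ is continuous and $q_0\in Q$, then some $\hat q\in Q$ satisfies $\Phi(\hat q)+\mu(\hat q,q_0)\le\Phi(q_0)$ and $\Phi(\hat q)\le\Phi(q)+\mu(q,\hat q)$ for all $q\in Q$.*

## 3 Karush-Kuhn-Tucker Lagrange multipliers

We first recall the setting of [1]. Put

$$M(y)=\{x\in C:\ g(x)+y\in D\},\qquad\Gamma=M(0).$$

The mapping $M$ is *calm* at $(0,\bar x)$, where $\bar x\in\Gamma$, if there is $\kappa>0$ such that $d(x,\Gamma)\le\kappa\|y\|$ for all $y$ near $0$ and all $x\in M(y)$ near $\bar x$.

Let $\prec$ be a nonreflexive relation on $Z$, with level sets $\mathcal L(z)=\{z':z'\prec z\}$. A point $\bar x\in\Gamma$ *solves* $(P)$ if $f(\Gamma)\cap\mathcal L(f(\bar x))=\emptyset$. A cone $K^*\subset Z^*$ is *locally compact* if each of its points has a weak-star open neighbourhood $O$ for which $\mathrm{cl}^*(O)\cap K^*$ is weak-star compact.

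**Definition 3.1** [1] *The preference is regular at $\bar z$ if there is a locally compact cone $K^*$ such that, for all $\theta$ and $z$ near $\bar z$:*

*$(D_1)$ $\theta\in\mathrm{cl}\,\mathcal L(\theta)$;*

*$(D_2)$ $\theta\prec\bar z$ and $z\in\mathrm{cl}\,\mathcal L(\theta)$ imply $z\prec\bar z$;*

*$(D_3)$ $N(\mathrm{cl}\,\mathcal L(\theta),z)\subset K^*$.*

In [1], condition $(D_3)$ is imposed along all nets converging to $\bar z$, which implies the form above. As in [1], we set

$$\tilde N(\mathrm{cl}\,\mathcal L(\bar z),\bar z)=\limsup_{\theta,z\to\bar z}N(\mathrm{cl}\,\mathcal L(\theta),z).$$

**Theorem 3.1** (Bellaassali and Jourani) *Let $\bar x$ solve $(P)$. Assume that $f$ and $g$ are s.c.L. at $\bar x$, that $\prec$ is regular at $\bar z=f(\bar x)$, and that $M$ is calm at $(0,\bar x)$. Then*

$$0\in\partial(z^*\circ f)(\bar x)+\partial(y^*\circ g)(\bar x)+N(C,\bar x)$$

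*for some nonzero $z^*\in\tilde N(\mathrm{cl}\,\mathcal L(\bar z),\bar z)$ and some $y^*\in N(D,g(\bar x))$.*

**Proof.** Let $U$ be a closed ball centred at $\bar x$ on which $f$ and $g$ have a Lipschitz constant $\ell\ge1$. Throughout, $k$ is a sufficiently large integer.

*Step 1: Ekeland's principle.* By $(D_1)$ we can choose $\theta_k\prec\bar z$ with $\|\theta_k-\bar z\|<k^{-2}$, and $\theta_k$ belongs to $\Theta_k:=\mathrm{cl}\,\mathcal L(\theta_k)$. Give the closed set

$$Q_k=\{(x,r)\in(\Gamma\cap U)\times Z:\ f(x)-r\in\Theta_k\}$$

the metric $k^{-1}\|x-x'\|+\frac12\|r-r'\|$. Apply Ekeland's principle to $\Phi(x,r)=\|r\|$, starting from $(\bar x,\bar z-\theta_k)$. We obtain $(x_k,r_k)\in Q_k$ with $\|r_k\|+k^{-1}\|x_k-\bar x\|<k^{-2}$ and

$$\|r_k\|\le\omega_k(f(x)-z)+k^{-1}\|x-x_k\|\qquad\forall(x,z)\in(\Gamma\cap U)\times\Theta_k,\tag{3}$$

where $\omega_k(r)=\|r\|+\frac12\|r-r_k\|$.

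Thus $x_k\to\bar x$, and the points $z_k:=f(x_k)-r_k\in\Theta_k$ tend to $\bar z$. By $(D_2)$, $z_k\prec\bar z$. Since $x_k$ is feasible and $\bar x$ is a solution, $f(x_k)\ne z_k$, that is, $r_k\ne0$.

*Step 2: penalization.* The right side of (3) is $3\ell$-Lipschitz on $U\times Z$. Apply (3) at almost nearest points of $\Gamma$ to $u$ and of $\Theta_k$ to $z$. For $u$ near $\bar x$ and all $z\in Z$, this gives

$$\|r_k\|\le\omega_k(f(u)-z)+k^{-1}\|u-x_k\|+3\ell\,[\,d(u,\Gamma)+d(z,\Theta_k)\,].\tag{4}$$

If $x'\in C$ is near $\bar x$ and $y'\in D$ is near $g(\bar x)$, then $x'\in M(y'-g(x'))$, so calmness gives $d(x',\Gamma)\le\kappa\|g(x')-y'\|$. For $v\in U$ it follows that

$$d(u,\Gamma)\le\|u-x'\|+\kappa\ell\|x'-v\|+\kappa\|g(v)-y'\|.$$

Given $x$ near $\bar x$ and $y$ near $g(\bar x)$, take for $x'$ and $y'$ almost nearest points of $C$ to $x$ and of $D$ to $y$. We obtain

$$d(u,\Gamma)\le(1+\kappa\ell)\big[\,\|g(v)-y\|+\|x-u\|+\|x-v\|+d(x,C)+d(y,D)\,\big].\tag{5}$$

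Put $c=3\ell(1+\kappa\ell)$ and $W=Z\times Y\times X\times X$. For $p=(u,v,x,y,z)$ and $w\in W$, define

$$\begin{aligned}
G(p)&=\big(f(u)-z,\ g(v)-y,\ x-u,\ x-v\big),\\
\psi_k(w)&=c^{-1}\omega_k(w_1)+\|w_2\|+\|w_3\|+\|w_4\|,\\
\phi_k(p)&=(ck)^{-1}\|u-x_k\|+d(x,C)+d(y,D)+d(z,\Theta_k).
\end{aligned}$$

By (4) and (5), $\psi_k\circ G+\phi_k\ge\|r_k\|/c$ on a neighbourhood of $(\bar x,\bar x,\bar x,g(\bar x),\bar z)$ that does not depend on $k$. Equality holds at $p_k=(x_k,x_k,x_k,g(x_k),z_k)$, so $p_k$ is a local minimizer.

*Step 3: the multiplier.* The function $\psi_k$ is convex and $1$-Lipschitz. Both $G$ and $\phi_k$ are sums of five terms in separate variables, listed below. The last column is computed for a general $w^*=(z^*,y^*,u^*,v^*)\in W^*$.

| variable | $G_j$ | $\varphi_j$ | $w^*\circ G_j$ |
|---|---|---|---|
| $u$ | $(f(u),0,-u,0)$ | $(ck)^{-1}\Vert u-x_k\Vert$ | $z^*\circ f-u^*$ |
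| $v$ | $(0,g(v),0,-v)$ | $0$ | $y^*\circ g-v^*$ |
| $x$ | $(0,0,x,x)$ | $d(x,C)$ | $u^*+v^*$ |
| $y$ | $(0,-y,0,0)$ | $d(y,D)$ | $-y^*$ |
| $z$ | $(-z,0,0,0)$ | $d(z,\Theta_k)$ | $-z^*$ |

Lemma 2.1, applied at $p_k$, gives $w_k^*=(z_k^*,y_k^*,u_k^*,v_k^*)\in B_{W^*}$ belonging to all five sets $\Lambda$. Since $G(p_k)=(r_k,0,0,0)$, it also gives

$$\langle z_k^*,r_k\rangle\ge\frac{\omega_k(r_k)-\omega_k(0)}{c}=\frac{\|r_k\|}{2c}.$$

As $r_k\ne0$, this bounds $\|z_k^*\|$ from below. For each fixed $k$ we also apply Lemma 2.2 to the last row, with constant sequences and no perturbation term. Together these yield

$$\|z_k^*\|\ge\frac1{2c},\qquad z_k^*\in\partial d(z_k,\Theta_k).\tag{6}$$

*Step 4: the limit.* Let $(z^*,y^*,u^*,v^*)$ be a weak-star cluster point of $(w_k^*)$. Apply Lemma 2.2 to the first four rows, with $\lambda_k=(ck)^{-1}$ in the first and $\lambda_k=0$ in the others. We get

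$$u^*\in\partial(z^*\circ f)(\bar x),\qquad v^*\in\partial(y^*\circ g)(\bar x),$$

$$-u^*-v^*\in\partial d(\bar x,C),\qquad y^*\in\partial d(g(\bar x),D).$$

The first three relations add up to the asserted inclusion, and the fourth shows that $y^*\in N(D,g(\bar x))$. By (6), $z^*\in\tilde N(\mathrm{cl}\,\mathcal L(\bar z),\bar z)$.

It remains to show that $z^*\ne0$. By $(D_3)$ and (6), $K^*$ contains $0$ and all positive multiples of the $z_k^*$. Weak-star compact sets are bounded, so $O\cap K^*$ is bounded for some weak-star open neighbourhood $O$ of $0$. By the norm bound in (6), there is then $\lambda>0$ such that no $\lambda z_k^*$ lies in $O$. Hence $\lambda z^*\notin O$, and so $z^*\ne0$. $\diamondsuit$

The proof uses the s.c.L. property of $f$ and $g$ only at $\bar x$, which is where the theorem assumes it. At $x_k$, Lemma 2.1 needs only Lipschitz continuity. The argument in [1] applies the chain rule at $x_k$, and so uses the property at nearby points as well. The following example shows that the two requirements differ.

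**Example 3.1** Define $f:\mathbb R\to L^1(0,\infty)$ by $f(t)=t\,\mathbf 1_{[0,|t|]}$. Then $\|f(t+h)-f(t)\|\le(2|t|+|h|)|h|$, so $f$ is s.c.L. at $0$ with $R\equiv\{0\}$. For $t>0$, the quotients

$$h^{-1}\big(f(t+h)-f(t)\big)=\mathbf 1_{[0,t+h]}+t\,h^{-1}\mathbf 1_{[t,t+h]}$$

have no norm cluster point as $h\downarrow0$. Thus $f$ is not s.c.L. at any $t>0$.
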